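# Extreme rays of self-dual spectral cones in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Euclidean Jordan algebra of rank $n$ with the canonical inner product, self-dual spectral cones correspond to self-dual permutation invariant cones $Q$ in $\mathcal R^n$. We determine how few extreme rays such a $Q$ can have. Let $2\le p<n/2$, and suppose that neither $Q$ nor its reflection in the line through $(1,\dots,1)$ lies, up to sign, in the rearrangement cone $Q^n_{p-1}$. Then $Q$ has at least $\binom np+\sum_{j=1}^p j\binom nj$ extreme rays, in at least $p+1$ orbits, and an explicit cone attains both bounds. In particular, for $n\ge5$, either $Q$ is a copy of the orthant or it has at least $n(3n-1)/2$ extreme rays. We find all cones with the least number of rays when $p=2$ or $n\ge 2p+2$, and we also obtain the sharp bound for $p=n/2$. In rank at least four, it follows that a self-dual spectral cone whose extreme elements have at most two spectra, up to scaling, is isometric to the symmetric cone.

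*MSC:* 15A18, 17C20, 52A20, 52B05, 52B15

*Keywords:* Euclidean Jordan algebra, Spectral cone, Self-dual cone, Rearrangement cone, Extreme ray

## 1. Introduction

Consider a Euclidean Jordan algebra $\mathcal V$ of rank $n$ with eigenvalue map $\lambda$. Each permutation invariant convex cone $Q$ in $\mathcal R^n$ defines a *spectral cone* $\lambda^{-1}(Q)$. Jeong and Gowda [6] studied the properties that these cones share with the symmetric cone of $\mathcal V$. Their duality theorem implies that, under the canonical inner product, $\lambda^{-1}(Q)$ is self-dual exactly when $Q$ is. Their self-dual examples are the orthant $\mathcal R^n_+$ and a rotated Lorentz cone. They also discuss the *rearrangement cones* [4]
$$Q^n_k=\{u\in\mathcal R^n:\ \text{the sum of the $k$ smallest entries of $u$ is nonnegative}\},$$
which increase from the orthant ($k=1$) to a half-space ($k=n$).

In this paper, we ask how simple a further self-dual example can be. The answer is governed by the rearrangement cones. Let $M$ be the reflection of $\mathcal R^n$ in the line through $(1,\dots,1)^{\mathsf T}$. Define the *level* of a self-dual permutation invariant cone $Q$ as the least $k$ such that one of $\pm Q,\pm MQ$ lies in $Q^n_k$. The cones of level one are $\pm\mathcal R^n_+$ and $\pm M\mathcal R^n_+$. For $2\le p\le n/2$, we prove that the least number of extreme rays of a cone of level at least $p$ is exactly
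$$N(n,p):=\sum_{j=1}^p j\binom nj+\begin{cases}\binom np&\text{if }p<n/2,\\[2pt] p\binom np&\text{if }p=n/2,\end{cases}\tag{1}$$
and that the least number of orbits of extreme rays is $p+1$. For $n\ge5$, the number of extreme rays therefore jumps from $n$ to $N(n,2)=n(3n-1)/2$. Up to sign and reflection, exactly two cones attain this value. For $p\ge3$ and $n\ge2p+2$, exactly one cone of level at least $p$ attains $N(n,p)$.

The closest earlier results concern self-dual cones without symmetry. Barker and Foran [1] showed that a self-dual polyhedral cone in $\mathcal R^3$ has an odd number of extreme rays. Jensen [5] determined the vertex numbers of negatively self-polar polytopes. Her constructions ([5], Theorems 4.7 and 5.1) give self-dual cones in $\mathcal R^n$, $n\ge4$, with any number of extreme rays from $n+2$ on, so the gap above is caused by permutation invariance. Gouveia and Lourenço [3] characterize self-dual polyhedral cones by their slack matrices. Permutation invariant polyhedral cones and their spectral cones are studied, without self-duality, in [7] and [9]. We know of no earlier bound that uses both properties.

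Section 2 collects background material. In Section 3, we show that self-duality forces extreme vectors of certain shapes, and in Section 4 we count them. Section 5 constructs cones attaining the bound, and Section 6 treats the case of equality. The consequences for spectral cones are given in Section 7.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. The indicator vector of $I\subseteq[n]$ is $\mathbf 1_I$, and $\mathbf 1=\mathbf 1_{[n]}$, $e_i=\mathbf 1_{\{i\}}$. The sum of the entries of $u$ is $\operatorname{tr}(u)$, and $\Sigma_n$ is the group of permutation matrices. The dual of a cone $Q$ is $Q^*=\{y:\langle x,y\rangle\ge0\ \forall x\in Q\}$. Unless stated otherwise, $\mathcal R^n$ has the usual inner product.

### 2.1. Self-dual cones

Let $Q=Q^*$. Then $Q$ is closed, convex, pointed and solid, and it contains no other self-dual cone. An *extreme vector* is a nonzero vector on an extreme ray. Every face is generated by the extreme vectors that it contains.

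Let $F(x)$ be the smallest face containing $x\in Q$. Since $Q\cap y^\perp$ is a face for each $y\in Q$, orthogonal vectors $x,y\in Q$ have orthogonal faces $F(x),F(y)$. When $Q$ is polyhedral, its facets are the sets $Q\cap u^\perp$ with $u$ extreme, and every proper face is an intersection of facets.

By Moreau's theorem [8], every $z\in\mathcal R^n$ has a unique decomposition
$$z=x-y,\qquad x,y\in Q,\quad\langle x,y\rangle=0.\tag{2}$$

### 2.2. The level of a permutation invariant cone

The reflection $M$ is given by $Mu=\frac2n\operatorname{tr}(u)\mathbf 1-u$. It is orthogonal, preserves the trace, and commutes with $\Sigma_n$. Thus, if $Q$ is self-dual and permutation invariant, so are $-Q$ and $\pm MQ$. These four cones have the same level, denoted by $\ell(Q)$.

By [6], Lemma 7.2, the trace is either positive on $Q\setminus\{0\}$ or negative there. In the first case we call $Q$ *normalized*; then $\mathbf 1$ is an interior point of $Q$. Since $Q^n_k$ is the dual of $\{\mathbf 1_I:|I|=k\}$, a normalized cone satisfies
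$$Q\subseteq Q^n_k\iff\mathbf 1_{[k]}\in Q,\qquad\ell(Q)\le k\iff\mathbf 1_{[k]}\in Q\cup MQ.\tag{3}$$

### 2.3. Euclidean Jordan algebras

We refer to [2] for the basic theory. The unit of $\mathcal V$ is $e$, its symmetric cone is $\mathcal V_+$, and $\lambda(x)$ lists the eigenvalues of $x$ in decreasing order. The canonical inner product is $\operatorname{tr}(x\circ y)$. We use the following facts from [6] (formulas (3) and (4), Theorem 3.5, and Proposition 2.5 there).

**Proposition 2.1.** *Let $Q$ be a permutation invariant convex cone and $K=\lambda^{-1}(Q)$.*

(a) *$K$ determines $Q$, and $\partial K=\lambda^{-1}(\partial Q)$.*

(b) *If $\mathcal V$ is simple or has the canonical inner product, then $K^*=\lambda^{-1}(Q^*)$.*

(c) *For $y,z\in\mathcal V$, we have $\lambda(y+z)=A\lambda(y)+B\lambda(z)$ for some doubly stochastic matrices $A,B$.*

## 3. Extreme vectors forced by self-duality

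In this section, $Q$ is a normalized self-dual permutation invariant cone in $\mathcal R^n$.

Part (a) of our first lemma is the classical rearrangement argument. Part (b) adapts to faces the proof of the dimension theorem ([6], Theorem 6.1), whose idea is credited there to Lahtonen.

**Lemma 3.1.** *Let $x,y\in Q$ be orthogonal.*

(a) *$(x_i-x_j)(y_i-y_j)\le0$ for all $i,j$.*

(b) *If $x$ and $y$ are constant on $S\subseteq[n]$, then at least one of $F(x)$, $F(y)$ consists of vectors that are constant on $S$.*

**Proof.** (a) If $\sigma$ interchanges $i$ and $j$, then $0\le\langle\sigma x,y\rangle=-(x_i-x_j)(y_i-y_j)$.

(b) Both faces are invariant under permutations of $S$. If each contained a vector that is nonconstant on $S$, we could permute these to obtain $u\in F(x)$ and $v\in F(y)$ with $u_i>u_j$ and $v_i>v_j$. As $u\perp v$, this contradicts (a). □

**Lemma 3.2.** *Let $u,u'\in Q$ be nonzero. Suppose that $u$ has the constant value $m$ outside a set $I$, and that $u'$ is constant outside a set $I'$, where $|I|,|I'|\le n/2$.*

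(a) *$m\ge0$.*

(b) *If $I\cap I'=\emptyset$ and $u\perp u'$, then $\ell(Q)\le\min\{|I|,|I'|\}$.*

**Proof.** Scale both vectors to have trace one. Let $m'$ be the value of $u'$ outside $I'$, and put $\kappa=1-nm$, $\kappa'=1-nm'$. When $I$ and $I'$ are disjoint,
$$n\langle u,u'\rangle=n(nmm'+m\kappa'+m'\kappa)=1-\kappa\kappa'.$$
Apply this identity to $u$ and a permutation of $u$ that moves $I$ to a disjoint set. We get $|\kappa|\le1$, which proves (a). Likewise, $|\kappa'|\le1$.

Under the assumptions of (b), it follows that $\kappa=\kappa'=\pm1$. Applying $M$ changes both signs, so we may assume $m=m'=0$. Averaging $u$ over the permutations of $I$ then gives $\mathbf 1_I\in Q$, and similarly $\mathbf 1_{I'}\in Q$. Now use (3). □

**Proposition 3.3.** *Suppose $1\le j<n/2$ and $j<\ell(Q)$. Partition $[n]$ into sets $I,J,T$ with $|I|=|J|=j$. Let $\tau\in\Sigma_n$ be an involution that exchanges $I$ and $J$ and fixes each index in $T$. Then $Q$ has an extreme vector $v$ such that:*

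(i) *$v\perp\tau v$;*

(ii) *$v$ has a constant value $c$ on $J$ and a constant value $m\ne c$ on $T$;*

(iii) *$(v_i-m)(c-m)\le0$ for all $i\in I$, with strict inequality for some $i$.*

**Proof.** Apply (2) to $z=\mathbf 1_I-\mathbf 1_J$. By uniqueness, $x$ and $y$ are constant on each of $I,J,T$. Since $\tau z=-z$, uniqueness also gives $y=\tau x$. In particular, $x,y\ne0$ and $F(y)=\tau F(x)$.

By Lemma 3.1(b), one of the two faces consists of vectors constant on $T$. As $\tau$ fixes $T$ pointwise, both do. By the same lemma, one of them consists of vectors constant on $J$. Let $v$ be an extreme vector in that face. Then $\tau v$ lies in the other face, which gives (i).

If $c=m$, or if $v_i=m$ for all $i\in I$, then Lemma 3.2(b) applies to $v$ and $\tau v$ and gives $\ell(Q)\le j$. So neither occurs. Finally, apply Lemma 3.1(a) to $v$ and $\tau v$, with one index in $I$ and one in $T$, to obtain (iii). □

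**Proposition 3.4.**

(a) *$Q$ has a nonconstant extreme vector with $n-1$ equal entries.*

(b) *If $2\le p\le n/2$ and $p\le\ell(Q)$, then $Q$ has an extreme vector $w$ whose largest or smallest entry has multiplicity $s$, where $p\le s\le n-p$.*

(c) *If $Q$ is polyhedral and $n=2p$, no extreme vector takes two values with multiplicity $p$ each.*

**Proof.** Partition $[n]$ into nonempty sets $S,T$, and apply (2) to $z=|T|\mathbf 1_S-|S|\mathbf 1_T$. The vectors $x,y$ are constant on $S$ and on $T$. Both are nonzero, as $z\neq0$ and $\operatorname{tr}(z)=0$. By Lemma 3.1(b), after interchanging their names if necessary, $F(y)$ contains an extreme vector $w$ that is constant on $S$. Since $x$ and $w$ are orthogonal and have positive traces, neither is a multiple of $\mathbf 1$. Taking $|S|=n-1$ proves (a).

For (b), take $|S|=p$. The values of $x$ on $S$ and $T$ differ, so Lemma 3.1(a) shows that the value of $w$ on $S$ is its largest or smallest entry. The multiplicity $s$ of this value is at least $p$. If $s>n-p$, then $w$ is constant outside a subset of $T$ with at most $p-1$ elements. As $x$ is constant outside $S$, Lemma 3.2(b) gives $\ell(Q)\le p-1$, a contradiction.

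For (c), suppose that such an extreme vector $w$ lies in the plane $E=\operatorname{span}\{\mathbf 1_S,\mathbf 1_T\}$, where $|S|=|T|=p$. Average a relative interior point of the facet $Q\cap w^\perp$ over the permutations preserving $S$ and $T$. This gives a nonzero boundary point of $Q$ in $E$ that is not extreme. Two more boundary rays in $E$ are generated by $w$ and by the vector obtained on exchanging its two values. But $E$ contains the interior point $\mathbf 1$, so it meets $\partial Q$ in only two rays. □

## 4. A lower bound

**Theorem 4.1.** *Let $2\le p\le n/2$, and let $Q$ be a self-dual permutation invariant cone in $\mathcal R^n$ with $\ell(Q)\ge p$. Then $Q$ has at least $N(n,p)$ extreme rays, and these form at least $p+1$ orbits under $\Sigma_n$.*

**Proof.** We may assume that $Q$ is normalized. We may also assume that it is polyhedral, since otherwise both numbers are infinite. Distinct permutations of an extreme vector generate distinct rays, because they have the same positive trace.

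For a vector $v$, let $\rho(v)$ be the larger of the multiplicities of its largest and smallest entries. We exhibit $p+1$ extreme vectors with different values of $\rho$.

First, the vector $v^0$ of Proposition 3.4(a) has $n$ permutations, and $\rho(v^0)=n-1$.

Next, for $1\le j\le p-1$, let $v^j$ be given by Proposition 3.3. Its entry $c$ is largest or smallest and has multiplicity exactly $j$. The number $k$ of entries strictly on the opposite side of $m$ satisfies $1\le k\le j<n-j$. Hence $\rho(v^j)=j$, and the number of permutations of $v^j$ is at least
$$\binom nj\binom{n-j}k\ge\binom nj(n-j)=(j+1)\binom n{j+1}.\tag{4}$$

Finally, the vector $w$ of Proposition 3.4(b) has $p\le\rho(w)\le n-p<n-1$. It has at least $\binom ns\ge\binom np$ permutations. If $n=2p$, then $s=p$, and the remaining $p$ entries of $w$ are not all equal by Proposition 3.4(c). In that case, $w$ has at least $p\binom np$ permutations.

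Adding these numbers gives (1). □

**Remark.** By (3), we have $\ell(Q)\ge p$ whenever $\operatorname{tr}(u)>\sqrt{p-1}\,\|u\|$ on $Q\setminus\{0\}$. The Lorentz cone of [6], Example 2, is $\{u:\operatorname{tr}(u)\ge\sqrt{n/2}\,\|u\|\}$. So, for even $n$, every self-dual permutation invariant cone sufficiently close to it has at least
$$N(n,n/2)=n2^{n-2}+\frac n2\binom n{n/2}$$
extreme rays.

## 5. Some self-dual polyhedral cones in $\mathcal R^n$

Fix a real number $q$ with $1<q<n/2$, and put
$$p=\lceil q\rceil,\qquad t=\frac n2-q,\qquad d_j=\mathbf 1-qe_j,\qquad\psi(r)=q\max_ir_i-\operatorname{tr}(r).$$
Let
$$H=\{r\in\mathcal R^n_+:\psi(r)\le0\}.$$
The dual $H^*$ is generated by the vectors $e_i$ and $d_j$. The slice of $H$ of trace $q$ is $\{r\in[0,1]^n:\operatorname{tr}(r)=q\}$. Hence $H$ is generated by the permutations of
$$g=\mathbf 1_{[p-1]}+(q-p+1)e_p.$$
For $j\notin I\subseteq[n]$ and $0\le|I|\le p-1$, define
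$$b_{I,j}=d_j+\frac t{q-|I|}\,\mathbf 1_I.\tag{5}$$
In particular, $b_{\emptyset,j}=d_j$. Let $C_q$ be the cone generated by $H$ and all the $b_{I,j}$. It is polyhedral and permutation invariant.

**Theorem 5.1.** *For $1<q<n/2$, the cone $C_q$ is self-dual and has level $\lceil q\rceil$.*

**Proof.** All generators of $C_q$ lie in $H^*$. Moreover, $\langle d_j,d_{j'}\rangle\ge2t$ and $\langle d_{j'},\mathbf 1_I\rangle\ge|I|-q$. Therefore
$$\langle b_{I,j},d_{j'}\rangle\ge t\qquad\text{and}\qquad\langle b_{I,j},b_{I',j'}\rangle\ge2t-t-t=0.\tag{6}$$
Thus $C_q\subseteq C_q^*$. For the reverse inclusion, we first show that
$$r\ge0,\quad r_j=0,\quad\psi(r)\le t\quad\Longrightarrow\quad d_j+r\in C_q.\tag{7}$$

Write $r=\sum_kc_k\mathbf 1_{I_k}$, with $c_k>0$ and nested nonempty sets $I_k$ not containing $j$. The function $\psi$ is linear on the cone generated by these indicators, and $\psi(\mathbf 1_{I_k})=q-|I_k|$. Let $\hat r$ be the sum of the terms with $|I_k|<q$, and let $\varepsilon$ be the largest number in $[0,1]$ with $\varepsilon\psi(\hat r)\le t$.

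Then $d_j+\varepsilon\hat r$ is a convex combination of $d_j$ and the $b_{I_k,j}$ with $|I_k|<q$, the latter having weights $\varepsilon c_k(q-|I_k|)/t$. The remainder $r-\varepsilon\hat r$ is nonnegative. If $\varepsilon=1$, it involves only sets with $|I_k|\ge q$. If $\varepsilon<1$, then $\psi(r-\varepsilon\hat r)=\psi(r)-t\le0$. In both cases it lies in $H$, proving (7).

Now let $x\in C_q^*$. If $x\ge0$, the inequalities $\langle x,d_j\rangle\ge0$ give $x\in H$. Suppose that $x$ has a negative entry, and consider
$$\varphi(s)=\sum_i(s-x_i)^+-qs.$$
We have $\varphi(0)>0$. Since $x\in H^*$, there are $s_j\ge0$ with $x\ge\sum_js_jd_j$, and then $\varphi(\sum_js_j)\le0$. So $\varphi$ has a positive zero. After scaling $x$, we may take this zero to be $1$. With $\mu=(\mathbf 1-x)^+/q$ and $r=(x-\mathbf 1)^+$, we obtain
$$x=\mathbf 1-q\mu+r,$$
where $\mu,r\ge0$ have disjoint supports and $\operatorname{tr}(\mu)=1$.

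Write $\mu(I)=\sum_{i\in I}\mu_i$, and set
$$\theta=\max\left\{\frac{q\mu(I)-|I|}{q-|I|}:\ I\subseteq\operatorname{supp}\mu,\ |I|<q\right\}\in[0,1].$$
If $r\ne0$, choose $j$ with $r_j$ largest and $I$ attaining this maximum. Then
$$0\le\langle x,b_{I,j}\rangle=2t-\psi(r)-t\theta.$$
Hence $r':=r/(2-\theta)$ satisfies $\psi(r')\le t$. This also holds if $r=0$.

Put $\eta=(1-\theta)/q$ and $J=\{i:\mu_i>\eta\}$. We have
$$\sum_i\min\{\mu_i,\eta\}=|J|\eta+1-\mu(J)\ge1-\theta.$$
This is immediate if $|J|\ge q$, and otherwise it follows from the definition of $\theta$. We may therefore choose a vector $\pi$ with $0\le\pi_i\le\min\{\mu_i,\eta\}$ and $\operatorname{tr}(\pi)=1-\theta$. Then
$$x=\sum_{j\in\operatorname{supp}\mu}(\mu_j-\pi_j)(d_j+r')+h,\qquad h=(1-\theta)(\mathbf 1+2r')-q\pi.$$
The sum lies in $C_q$ by (7). Also, $h\ge0$ and
$$\psi(h)\le(1-\theta)\bigl(2q-n+2\psi(r')\bigr)\le0,$$
so $h\in H$. Thus $x\in C_q$, and $C_q$ is self-dual.

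The cone is normalized and contains $\mathbf 1_{[p]}$, so its level is at most $p$. The sum of the $p-1$ smallest entries is $p-1-q<0$ for $d_j$, and it is $(p-1)(2q/n-1)<0$ for $Mg$. Hence neither $C_q$ nor $MC_q$ lies in $Q^n_{p-1}$. □

**Corollary 5.2.** *For $2\le p\le n/2$, both bounds of Theorem 4.1 are attained: by $C_p$ if $p<n/2$, and by $C_{p-1/2}$ if $p=n/2$.*

**Proof.** The vectors (5) form $p$ orbits, of sizes $j\binom nj$ for $1\le j\le p$. The vector $g$ has $\binom np$ permutations in the first case and $p\binom np$ in the second. So the cone has $N(n,p)$ generators in $p+1$ orbits. By Theorem 4.1, all of them are extreme. □

**Corollary 5.3.** *Among self-dual permutation invariant cones in $\mathcal R^n$ other than $\pm\mathcal R^n_+$ and $\pm M\mathcal R^n_+$, the least number of extreme rays is $9$ for $n=3$, $28$ for $n=4$, and $n(3n-1)/2$ for $n\ge5$.*

**Proof.** These are the cones of level at least two, so for $n\ge4$ the number is $N(n,2)$. For $n=3$, Propositions 3.4(a) and 3.3 give orbits of sizes $3$ and $6$. The self-dual cone over a regular nonagon ([1]; [5], Corollary 4.2) attains the bound, once it is placed with axis $\mathbf 1$ and with an extreme ray in the plane $u_1=u_2$. □

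For instance, $C_2\subseteq\mathcal R^5$ is generated by the $35$ permutations of
$$(1,1,0,0,0),\qquad(1,1,1,1,-1),\qquad(3,2,2,2,-2).$$

**Remark.** The same gap holds for permutation invariant polyhedral cones that are self-dual under *some* inner product. Indeed, suppose that $AQ=Q^*$ with $A$ symmetric positive definite. For $\sigma\in\Sigma_n$, the map $D_\sigma=A^{-1}\sigma^{\mathsf T}A\sigma$ is an automorphism of $Q$, and it is diagonalizable with positive eigenvalues. Some power of $D_\sigma$ fixes every extreme ray, and hence so does $D_\sigma$. Therefore $B=A\sum_\sigma D_\sigma=\sum_\sigma\sigma^{\mathsf T}A\sigma$ maps $Q$ onto $Q^*$. As $B$ commutes with $\Sigma_n$, the cone $B^{1/2}Q$ is permutation invariant and self-dual in the usual sense.

At level two, a second cone attains the bound.

**Example 1.** Let $n\ge5$ and $q=2$, so that $t=n/2-2$. Let $C_2'$ be generated by $H$, the vectors $b_{\{i\},j}$, and
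$$a_i=\mathbf 1+(n-2+t)e_i\qquad(i\in[n]).$$
This cone has $n(3n-1)/2$ generators. We show that it is self-dual.

Each $b_{\{i\},j}$ has trace $n-2+t$ and smallest entry $-1$, so its inner product with every $a_k$ is nonnegative. Together with (6), this gives $C_2'\subseteq(C_2')^*$. Conversely, let $x\in(C_2')^*$ have a smallest entry $x_j$ and a largest entry $x_i$, with $i\ne j$.

If $x_j\ge0$, write $x=x_j\mathbf 1+r$. The inequality $\langle x,b_{\{j\},i}\rangle\ge0$ reads $\psi(r)\le(n-2+t)x_j$. With $\varepsilon=\max\{0,\psi(r)\}$, we have $r-\varepsilon e_i\in H$ and $x_j\mathbf 1+\varepsilon e_i\in\operatorname{cone}\{\mathbf 1,a_i\}$. Since $\mathbf 1\in H$, we get $x\in C_2'$.

If $x_j<0$, scale so that $x_j=-1$. As $x\in H^*=Q^n_2$, we have $x=d_j+r$ with $r\ge0$ and $r_j=0$. Pairing with $a_j$ and $b_{\{j\},i}$ gives $s:=\operatorname{tr}(r)-t\ge0$ and $\psi(r)\le t$. It follows that $\sum_k\min\{r_k,s/2\}\ge s$. This is clear unless exactly one entry of $r$ exceeds $s/2$, and in that case it is equivalent to $\psi(r)\le t$. Choose $h$ of trace $s$ with $0\le h_k\le\min\{r_k,s/2\}$. Then $h\in H$, and $x-h$ is a convex combination of the $b_{\{k\},j}$. Again $x\in C_2'$.

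Both $b_{\{1\},2}$ and $M\mathbf 1_{[2]}$ have a negative entry, so $C_2'$ has level two. By Theorem 4.1, all its generators are extreme.

## 6. The case of equality

**Theorem 6.1.** *Let $Q$ be a self-dual permutation invariant cone in $\mathcal R^n$ with $\ell(Q)\ge p$ and exactly $N(n,p)$ extreme rays.*

(a) *If $p=2$ and $n\ge5$, then one of $\pm Q,\pm MQ$ equals $C_2$ or $C_2'$.*

(b) *If $p\ge3$ and $n\ge2p+2$, then one of $\pm Q,\pm MQ$ equals $C_p$.*

We do not classify the extremal cones when $n=2p$, or when $n=2p+1\ge7$.

**Proof.** Assume that $Q$ is normalized, and use the notation of Section 5 with $q=p$. The vectors $v^0,\dots,v^{p-1},w$ in the proof of Theorem 4.1 represent all orbits of extreme rays, and each orbit has the least size allowed there. Hence $w$ takes two values, with multiplicities $p$ and $n-p$, and $k=1$ in (4).

If $\ell(Q)>p$, Proposition 3.3 with $j=p$ gives an extreme vector with at least three values and $\rho=p$. There is no such vector in our list. So, replacing $Q$ by $MQ$ if necessary, we have $\mathbf 1_{[p]}\in Q\subseteq Q^n_p$.

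The most frequent entry of each $v^j$ is nonnegative by Lemma 3.2(a). If it were zero, we would have $\ell(Q)=1$ when $j=0$, and $\langle v^j,\tau v^j\rangle<0$ when $j\ge1$. We may thus scale this entry to $1$. Let $\mathcal E$ be the set of all permutations of $v^0,\dots,v^{p-1}$. Every $u\in\mathcal E$ has the form
$$u=\mathbf 1+\alpha\mathbf 1_A-\beta\mathbf 1_B,\qquad\alpha,\beta>0,\quad A\cap B=\emptyset,$$
where one of $A,B$ is a singleton and the other has at most $p-1$ elements. Put $a=|A|$ and $c=\beta|B|$. Since $u\in Q^n_p$, we have $c\le p$.

If $A$ and $B$ are both nonempty, Proposition 3.3(i) gives
$$n/2+a\alpha-c-\alpha\beta=0.\tag{8}$$
For $a\ge1$ and $|B|=1$, this can be written as
$$(p-c)(1+\alpha)=(p-a)\alpha-t.\tag{9}$$
In particular, if $B=\{j\}$ and $c=p$, then $u=b_{A,j}$. This last statement is also true when $A=\emptyset$.

The face $F(\mathbf 1_{[p]})$ is orthogonal to every $\mathbf 1_I$ with $|I|=p$ and $I\cap[p]=\emptyset$. As $n-p>p$, its vectors vanish outside $[p]$. A vector in $\mathcal E$ has at most $p-1$ zeros, so this face contains a permutation of $w$. We may therefore take $w=\mathbf 1_{[p]}$.

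(a) Write $v^1=\mathbf 1+\alpha e_i-\beta e_j$. The facet $Q\cap(v^1)^\perp$ spans the hyperplane $(v^1)^\perp$, so it contains an extreme vector $u$ that is nonconstant outside $\{i,j\}$. By Lemma 3.1(a), $u_i$ is a smallest entry of $u$ and $u_j$ is a largest one. A vector in $\mathcal E$ becomes constant when two such entries are deleted. Hence $u$ is a multiple of $e_j+e_k$ for some $k\notin\{i,j\}$. This gives $\beta=2$ and $v^1=b_{\{i\},j}$.

Write $v^0=\mathbf 1+\gamma e_1$. Pairing with $\mathbf 1_{[2]}$ and $b_{\{2\},1}$ gives $-2\le\gamma\le n-2+t$. Thus $Q\subseteq C_2$ if $\gamma<0$, and $Q\subseteq C_2'$ if $\gamma>0$. Self-duality gives equality.

(b) Let $\mathcal J=\{|I|:b_{I,j}\in\mathcal E\}$. It suffices to prove that $\mathcal J=\{0,\dots,p-1\}$, for then $C_p\subseteq Q$.

*Step 1: $\mathcal J$ contains a positive integer.* Partition $[n]$ into sets $S,T$, each with at least $p+1$ elements. The vectors of $Q$ supported in $S$ form a face $Z_S$, cut out by the $\mathbf 1_I$ with $I\subseteq T$, $|I|=p$. This face contains no vector of $\mathcal E$, so it is generated by the $\mathbf 1_I$ with $I\subseteq S$, $|I|=p$. For $s\in S$, the generators with $s\in I$ span the hyperplane of $\mathcal R^S$ orthogonal to $d_s|_S$, and they generate a facet $Z_{S,s}$ of $Z_S$.

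Suppose that an extreme vector $u$ is orthogonal to $Z_{S,s}$ but not to $Z_S$. Then $u|_S$ is a positive multiple of $d_s|_S$. So $u$ has a negative entry and at least $p$ equal positive entries. After scaling, $u\in\mathcal E$ and these positive entries equal $1$. Hence $\beta=p$, $B=\{s\}$, and $u=b_{A,s}$. Such a $u$ exists, because faces are intersections of facets. Thus $\mathcal J\ne\emptyset$.

If $\mathcal J=\{0\}$, the preceding paragraph shows that the face $Q\cap Z_{S,s}^\perp$ equals $\mathcal R_+d_s+Z_T$. For $s'\in T$, it has the proper face $\mathcal R_+d_s+Z_{T,s'}$. Some extreme vector is orthogonal to this smaller face but not to $Z_T$. By the same paragraph, it is a multiple of $d_{s'}$. This contradicts $\langle d_s,d_{s'}\rangle=2t>0$.

Fix $k\in\mathcal J$ with $k\ge1$.

*Step 2: every $u\in\mathcal E$ with $c=p$ is one of the vectors (5).* Otherwise $A=\{j\}$ and $|B|=l\ge2$, and (8) gives $\alpha=tl/(p-l)$. Then $\langle u,d_j\rangle=2t-(p-1)\alpha<0$. If $I$ indexes $k$ smallest entries of $u$, then also $\langle u,\mathbf 1_I\rangle<0$. So $\langle u,b_{I,j}\rangle<0$, a contradiction.

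For disjoint sets $L,I$ with $|L|=p-1$ and $|I|\le p-1$, define
$$\Phi_I=\{x\in Q:\ x\perp\mathbf 1_{L\cup\{i\}}\text{ for all }i\notin L\cup I\},\qquad\bar b_I=\frac1{p-1}\sum_{j\in L}b_{I,j}.$$
The face $\Phi_I$ contains no permutation of $w$, and any vector of $\mathcal E$ in it has $c=p$. By Step 2, it is generated by the $b_{I',j}$ with $j\in L$, $I'\subseteq I$ and $|I'|\in\mathcal J$. These generators equal $1$ outside $L\cup I$. The vector $\bar b_I$ also equals $1$ there, and it satisfies the orthogonality conditions defining $\Phi_I$.

*Step 3: $p-1\in\mathcal J$.* Take $|I|=k$ and $i\in I$. Then $\bar b_I\in Q$. For $\varepsilon>0$, the vector $\bar b_I+\varepsilon e_i$ is not in $Q$. Otherwise it would be a convex combination of the generators of $\Phi_I$, whose entries are at most $1+t/(p-k)$. Since $Q$ is polyhedral, there is an extreme vector $u\perp\bar b_I$ with $u_i<0$, and we may take $u\in\mathcal E$.

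Now $u\perp b_{I,j}$ for each $j\in L$. If $A$ were empty, $u$ would be a convex combination of $\mathbf 1$ and $d_i$, and (6) would make this inner product positive. So $A\ne\emptyset$. By Lemma 3.1(a), $u$ is largest at every $j\in L$. Hence $A=L$ and, as $p\ge3$, $B=\{i\}$. Using (9), we compute
$$0=\langle u,b_{I,j}\rangle=t-\alpha+(p-c)\Bigl(1+\frac t{p-k}\Bigr)=(p-c)\Bigl(\frac t{p-k}-\alpha\Bigr).$$
If $c<p$, then (9) gives $\alpha>t$, and the last expression is negative. So $c=p$ and $u=b_{L,i}$.

*Step 4: every $\bar b_I$ lies in $Q$.* Since $\bar b_I\in Q^n_p$, we need only check its inner products with the vectors $u\in\mathcal E$. Using $c\le p$, we have
$$\langle u,\bar b_I\rangle\ge(n+a\alpha-c)-\frac p{p-1}(p-1+a\alpha)+\frac{t(|I|-c)}{p-|I|}\ge t+p-c-\frac{a\alpha}{p-1}.\tag{10}$$
This settles the case $a=0$. If $a\ge1$, choose $j\in A$ and a set $I'\supseteq B$ of size $p-1$ disjoint from $A$. By Step 3, $\langle u,b_{I',j}\rangle\ge0$, that is,
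$$(p-a)\alpha\le t+(t+1)(p-c).\tag{11}$$

If $|B|=1$, then (9) and (11) give $(p-c)(t-\alpha)\ge0$. When $c=p$, (9) gives $\alpha=t/(p-a)$. In either case $\alpha\le t$, so the right side of (10) is nonnegative.

If $|B|\ne1$, then $a=1$. Since $p+1\le(p-1)^2$, (11) gives
$$(p-1)\alpha\le(p+1)t+p-c\le(p-1)^2(t+p-c),$$
and the right side of (10) is again nonnegative.

Thus $\bar b_I\in\Phi_I$ for every $I$. Taking $I=\emptyset$ shows that $0\in\mathcal J$. For $I\ne\emptyset$, the entry $1+t/(p-|I|)$ of $\bar b_I$ exceeds every entry of a generator with $|I'|<|I|$. So $|I|\in\mathcal J$, and the proof is complete. □

## 7. Self-dual spectral cones

We now return to $\mathcal V$. The next lemma is a familiar transfer principle (compare [9], Corollary 2.4, for symmetric matrices). We include its short proof.

**Lemma 7.1.** *Let $Q$ be a pointed closed permutation invariant convex cone. Then $x$ is an extreme vector of $K=\lambda^{-1}(Q)$ if and only if $\lambda(x)$ is an extreme vector of $Q$.*

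**Proof.** A decomposition of $\lambda(x)$ in $Q$, placed on a Jordan frame of $x$, gives a decomposition of $x$ in $K$. This proves the 'only if' part.

Conversely, let $\lambda(x)$ be extreme and $x=y+z$ with $y,z\in K$. By Proposition 2.1(c) and Birkhoff's theorem, $\lambda(x)$ is a convex combination of permutations of $\lambda(y)$ plus a convex combination of permutations of $\lambda(z)$. Every vector that occurs is a nonnegative multiple of $\lambda(x)$, and so has decreasing entries. Hence $\lambda(y)=\alpha\lambda(x)$ and $\lambda(z)=(1-\alpha)\lambda(x)$ with $0\le\alpha\le1$. In the canonical norm, $\|x\|=\|y\|+\|z\|$. So $y$ and $z$ are multiples of $x$. □

By the *extreme spectra* of $K$ we mean the vectors $\lambda(x)$, with $x$ extreme in $K$, counted up to positive scaling. Put $\widehat Mx=\frac2n\operatorname{tr}(x)e-x$. This map is orthogonal for the canonical inner product, and $\widehat M\lambda^{-1}(Q)=\lambda^{-1}(MQ)$.

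**Theorem 7.2.** *Let $\mathcal V$ have rank $n$, and assume that it is simple or has the canonical inner product. Let $2\le p\le n/2$, and let $K$ be a self-dual spectral cone such that none of $\pm K,\pm\widehat MK$ lies in $\lambda^{-1}(Q^n_{p-1})$.*

(a) *$K$ has at least $p+1$ extreme spectra.*

(b) *If $K$ has finitely many extreme spectra, then every nonzero polynomial vanishing on $\partial K$ has degree at least $N(n,p)$.*

*In every such algebra, there is a cone $K$ satisfying the hypothesis that attains both bounds.*

**Proof.** Write $K=\lambda^{-1}(Q)$. By Proposition 2.1, $Q$ is self-dual, and the hypothesis says that $\ell(Q)\ge p$. By Lemma 7.1, extreme spectra correspond to orbits of extreme rays of $Q$. So (a) follows from Theorem 4.1.

For (b), we transfer the degree to $\mathcal R^n$, as is done for symmetric matrices in [9], Proposition 2.8. The cone $Q$ is polyhedral and has at least $N(n,p)$ facets. Let $P\ne0$ vanish on $\partial K$, and let $\{f_1,\dots,f_n\}$ be a Jordan frame of a point where $P$ is nonzero. Then $u\mapsto P(\sum_iu_if_i)$ is a nonzero polynomial vanishing on $\partial Q$. It is divisible by the linear form of each facet, which gives the bound.

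Finally, let $Q$ be the cone of Corollary 5.2. Then $K$ is self-dual and has $p+1$ extreme spectra. The product $\prod_v\langle v,\lambda(x)\rangle$, taken over the extreme vectors $v$ of $Q$ of trace one, vanishes on $\partial K$. It is symmetric in the eigenvalues, so it is a polynomial in the traces $\operatorname{tr}(x^k)$. Thus it is a polynomial in $x$, homogeneous of degree $N(n,p)$. □

**Corollary 7.3.** *Let $\mathcal V$ have rank at least four, and assume that it is simple or has the canonical inner product. A self-dual spectral cone with at most two extreme spectra is one of $\pm\mathcal V_+$, $\pm\widehat M\mathcal V_+$. There are self-dual spectral cones in $\mathcal V$ with exactly three extreme spectra.*

**Proof.** Apply Theorem 7.2 with $p=2$, and note that a self-dual cone contained in $\mathcal V_+=\lambda^{-1}(Q^n_1)$ equals $\mathcal V_+$. □

**Remark.** In a simple algebra, elements with equal eigenvalues are related by an automorphism ([2], Theorem IV.2.5). The number of extreme spectra is then the number of orbits of $\operatorname{Aut}(\mathcal V)$ on the extreme rays of $K$. The rank assumption in Corollary 7.3 cannot be dropped: in rank three, the nonagon of Corollary 5.3 gives a self-dual spectral cone with exactly two extreme spectra.
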